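\documentclass{article}
\usepackage{amssymb, amsmath}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hPi}{\widehat{\Pi}}
\DeclareMathOperator{\tr}{tr}
\title{A Sharp Critical Level for Symmetric Convex Credible Sets of Recentered Parallel MCMC in Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The average of recentered subposteriors of Wu and Robert can be far from the posterior in total variation when the batches are small compared with the dimension. We show that a one-sided guarantee survives, and we find its limit. Consider linear or Gaussian process regression with a Gaussian prior and known Gaussian noise, and center the mixture at the posterior mean. For scalar responses and a uniformly random partition, every symmetric convex set fixed in advance has posterior probability at least its expected mixture probability, whatever the design, the dimension and the number of batches. For an arbitrary partition, a symmetric convex credible set for $q$ linear functionals is conservative whenever its level exceeds an explicit number $p_q$, and can fail to be so at every positive level below $p_q$. Here $p_1=p_2=0$, $p_3\approx0.40$, $p_{150}\approx0.95$ and $1-p_q\sim\sqrt{2/(q\log q)}$. Both results follow from a power mean inequality for Gaussian measures, whose exponent is optimal in the worst case. They extend to finite-dimensional models of bounded curvature, up to a dilation of the set and the error of a normal approximation to the full posterior.
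\end{abstract}

\section{Introduction}
Divide-and-conquer MCMC splits $N$ observations into $K$ batches of size $M$, samples each batch separately and merges the output. One family of methods treats the posterior as a product of subposteriors (\cite{Neiswanger}, \cite{Scott}). Another raises each batch likelihood to the power $K$ (\cite{PIE}, \cite{Minsker}, \cite{WASP}). The method of Wu and Robert \cite{WR} belongs to the second family. It translates the rescaled subposteriors to a common center, which may be corrected by Newton-Raphson steps, and pools the draws (see also \cite{XL}). Its justification in \cite{WR} is a Bernstein-von Mises argument within each batch. The authors also recommend it for nonparametric models and for batches that carry little information, where this argument is unavailable.

Vyner, Nemeth and Sherlock \cite{SwISS} observe that the method is inaccurate when the batch covariances differ. Their affine correction is exact for Gaussian subposteriors, but it requires every batch covariance matrix to be estimated and inverted. The guarantees that we know for credible sets built from rescaled subposteriors are asymptotic. For instance, \cite{PIE} treats scalar functionals as $M\to\infty$, and \cite{SvZ} treats frequentist coverage in the white noise model. In this article we ask what can be guaranteed for all $K$, $M$ and dimensions at once. If the correctly centered mixture gives probability $u$ to a symmetric convex set, does the posterior give it at least $u$? We call such a set \emph{conservative}. In the Gaussian linear model the covariance of the mixture always dominates that of the posterior, because matrix inversion is convex. Nevertheless a ball can have mixture probability $0.95$ and posterior probability close to $0$.

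We give three results. First, in Gaussian regression with scalar responses and a random partition, every symmetric convex set fixed in advance is conservative on average. This includes simultaneous bands for Gaussian processes, and so proves a one-sided form of the nonparametric claim of \cite{WR}. Second, for arbitrary partitions of a Gaussian regression, we find the exact level above which such sets are always conservative. Third, if each log-likelihood term has bounded curvature, both statements hold after a dilation, which cannot be reduced in general. The only further loss is the error of a normal approximation to the \emph{full} posterior. No subposterior has to be nearly normal.

The proof starts from the B-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}, recently extended to non-commuting matrices in \cite{MNT}. That theorem controls the geometric mean of the probabilities given to a set by the $K$ components. This is of no use for the mixture once one of these probabilities is near zero. We replace the geometric mean by a power mean of optimal positive order. Power concavity of Gaussian measure is known under Minkowski addition, with an exponent that depends on the dimension (\cite{EM}, \cite{Livshyts}). Here it is precision matrices that are added, and for random partitions the rank of one observation takes the place of the dimension. We also use Harg\'e's inequality \cite{Harge}, pivotal sampling \cite{DT}, and the idea of concavity along swaps from randomized rounding \cite{HO}. Critical levels of a similar kind occur for Gaussian quadratic forms \cite{SB}.

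Section 2 states the results. Section 3 gives the examples that show how far they can be improved. Section 4 concludes, and the Appendix proves the inequalities.

\section{Credible Sets from Averaged and Recentered Subposteriors}
The data are fixed throughout and need not be identically distributed. Let $\pi$ be the prior density on $\R^d$, let $\ell_j(\theta)$ be the log-likelihood of observation $j$, and let $\Pi$ be the posterior. Given a partition $S_1,\dots,S_K$ of $\{1,\dots,N\}$ into sets of size $M=N/K$, the rescaled subposterior $\Pi_i$ has density
\begin{equation*}
\pi_i(\theta)\propto\pi(\theta)\exp\Big\{K\sum_{j\in S_i}\ell_j(\theta)\Big\}.
\end{equation*}
We suppose that it is proper and has a mean $\theta_i^*$. The approximation $\hPi$ of \cite{WR}, with center $\mu$, has density $K^{-1}\sum_i\pi_i(\theta-\mu+\theta_i^*)$. Thus
\begin{equation*}
\hPi(\mu+C)=\frac1K\sum_{i=1}^Ku_i,\qquad u_i=\Pi_i(\theta_i^*+C).
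\end{equation*}
Algorithm 1 shows the typical use. We study $\hPi$ itself and leave Monte Carlo error aside.

\begin{algorithm}[H]
\caption{Credible ball from recentered subposteriors}
\SetKwInOut{Input}{Input}
\Input{A partition $S_1,\dots,S_K$, a seminorm $\|\cdot\|$ and a level $u$.}
In parallel, sample each $\Pi_i$ and record the distances $\|\theta-\theta_i^*\|$\;
Let $\hat t$ be the $u$-quantile of the pooled distances\;
Compute the posterior mode $\mu$ by Newton-Raphson steps from $K^{-1}\sum_i\theta_i^*$\;
\KwResult{$\{\theta:\|\theta-\mu\|\le\hat t\}$.}
\end{algorithm}

Write $\gamma_B=\mathcal N(0,B^{-1})$ and $\gamma=\gamma_I$.

\textbf{Assumption 1:} The functions $\log\pi$ and $\ell_j$ are $C^2$ on $\R^d$. There are matrices $A_0\succ0$ and $J_j\succeq0$, each $J_j$ of rank at most $r$, where $r\ge1$, such that
\begin{equation*}
-\nabla^2\log\pi(\theta)\preceq A_0,\qquad-\nabla^2\ell_j(\theta)\preceq J_j\qquad\text{for all }\theta.
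\end{equation*}
We put $A=A_0+\sum_{j=1}^NJ_j$.

\textbf{Assumption 2:} There are $H\succ0$, $\kappa\ge1$ and $\epsilon\ge0$ such that $A\preceq\kappa H$ and $|\Pi(D)-\mathcal N(\mu,H^{-1})(D)|\le\epsilon$ for all Borel sets $D$.

The \emph{Gaussian linear model} has a Gaussian prior of precision $A_0$ and observations $y_j\sim\mathcal N(Z_j\theta,I_r)$. It satisfies both assumptions with $J_j=Z_j^TZ_j$, $\kappa=1$ and $\epsilon=0$. Here $\mu$ is the posterior mean, which one Newton-Raphson step finds exactly.

A \emph{symmetric convex set} is a nonempty closed convex set with $C=-C$. It has \emph{order at most $m$} if membership in it is determined by $m\ge1$ linear functionals. The value $m=\infty$ imposes no restriction. We treat two cases together.
\begin{itemize}
\item[(R)] The partition is uniformly random, and $\E$ is the expectation over it. The set $C$ may depend on the data but not on the partition. Put $q=\min(m,r)$.
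\item[(F)] The partition is fixed and arbitrary, $C$ may depend on it, and $\E$ is to be ignored. Put $q=\min(m,rM)$.
\end{itemize}
Let $F_q$ be the $\chi^2_q$ distribution function. For $p=F_q(x)\in(0,1)$ define
\begin{equation}\label{s}
s_q(p)=\frac{F_q(x)}{xF_q'(x)}=\int_0^1t^{q/2-1}e^{x(1-t)/2}\,dt.
\end{equation}
This function increases strictly from $2/q$ to $\infty$. The \emph{critical level} $p_q$ is $0$ for $q\le2$, and is the solution of $s_q(p)=1$ for $q\ge3$. Table 1 gives some values.

\begin{table}[h!]
\centering
\begin{tabular}{||c|c|c|c|c|c|c|c||}
\hline
$q$ & 1, 2 & 3 & 4 & 6 & 10 & 20 & 150\\ \hline
$p_q$ & 0 & 0.40 & 0.54 & 0.66 & 0.76 & 0.84 & 0.95\\ \hline
\end{tabular}
\caption{Numerical values of the critical level, rounded to two decimals.}
\end{table}

\textbf{Theorem 1:} Suppose that Assumption 1 holds. Let $C$ be a symmetric convex set of order at most $m$, and let $p=\gamma_A(C)$. In both cases (R) and (F), if $0<p<1$, then
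\begin{equation}\label{power}
\E\,\frac1K\sum_{i=1}^Ku_i^{\,s}\le p^{\,s},\qquad s=s_q(p).
\end{equation}
Moreover, for every value of $p$,
\begin{equation}\label{max}
\E\,\hPi(\mu+C)\le\max\{p,\,p_q\}.
\end{equation}

\textbf{Corollary 1:} Suppose that Assumption 2 holds as well, and that $u=\E\,\hPi(\mu+C)$ exceeds $p_q$. Then
\begin{equation*}
\Pi(\mu+\sqrt\kappa\,C)\ge u-\epsilon.
\end{equation*}
In the Gaussian linear model this reads $\Pi(\mu+C)\ge u$.

In Algorithm 1 the radius $\hat t=\min\{t\ge0:\hPi(\|\theta-\mu\|\le t)\ge u\}$ depends on the partition. Case (F) allows this. In case (R) it is covered by the next statement.

\textbf{Corollary 2:} Suppose that Assumptions 1 and 2 hold, in case (R) with $K\ge2$. Let the seminorm be fixed before the partition, with balls of order at most $m$. If $p_q<v<u<1$, then
\begin{equation*}
\mathbb P\Big\{\Pi\big(\|\theta-\mu\|\le\sqrt\kappa\,\hat t\,\big)<v-\epsilon\Big\}\le\frac{v(1-v)}{(K-1)(u-v)^2}.
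\end{equation*}

\textbf{Corollary 3:} Let the prior be a Gaussian measure on a separable Banach space, let $y_j\sim\mathcal N(Z_j\theta,I_r)$ with $Z_j$ continuous and linear, and let $\mu$ be the posterior mean. Then the conclusions of Corollaries 1 and 2 hold with $\kappa=1$ and $\epsilon=0$, functionals and seminorms being understood as continuous.

In Gaussian process regression with scalar responses, case (R) has $q=1$ and $p_q=0$. Supremum norm bands and $L_2$ balls are therefore covered at every level, with no condition on the design or on the size of the batches. The next theorem shows that the exponent and the critical level cannot be improved.

\textbf{Theorem 2:} Fix $m$, $r$ and $M$. In case (F) the following hold.
\begin{itemize}
\item[(i)] Let $0<p<1$ and $s>s_q(p)$. For all large $K$ there are a Gaussian linear model, a partition and a symmetric convex set $C$ of order at most $m$ with $\Pi(\mu+C)=p$ and $K^{-1}\sum_iu_i^s>p^s$.
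\item[(ii)] Let $0<u<p_q$. For all large $K$ there are such a model, partition and set with $\Pi(\mu+C)<u=\hPi(\mu+C)$.
\end{itemize}
In case (R), statements (i) and (ii) hold when $M=1$. Furthermore:
\begin{itemize}
\item[(iii)] If $\min(m,r)\ge3$, then for every $K\ge2$ and every $M$ there are a Gaussian linear model and a fixed symmetric convex set $C$ of order at most $m$ with $\Pi(\mu+C)<\hPi(\mu+C)$ for all partitions.
\end{itemize}

Theorem 2 is proved in Example 1. The other proofs are in the Appendix.

\textbf{Remark 1:} We have $1-p_q\sim\sqrt{2/(q\log q)}$ as $q\to\infty$. Indeed, put $x=q+z\sqrt{2q}$. Uniformly for $0\le z\le2\sqrt{\log q}$, Stirling's formula gives $xF_q'(x)\sim\sqrt{q/2}\,\phi(z)$, and Cram\'er's moderate deviation theorem gives $1-F_q(x)\sim1-\Phi(z)$. For large $q$ the ratio \eqref{s} is below $1$ at the left end of this range and above $1$ at the right end. At the root we thus have $z\sim\sqrt{\log q}$ and $\phi(z)\sim\sqrt{2/q}$, and $1-p_q\sim\phi(z)/z$.

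\textbf{Remark 2:} Logistic regression with a Gaussian prior satisfies Assumption 1 with $J_j=x_jx_j^T/4$ and $r=1$. Take for $\mathcal N(\mu,H^{-1})$ the Laplace approximation of the full posterior. One may then use $\kappa=\max_j\{4\hat p_j(1-\hat p_j)\}^{-1}$, where the $\hat p_j$ are the fitted probabilities. Neither $\kappa$ nor $\epsilon$ involves the partition. The corollaries therefore apply even when the data in every batch are perfectly separable.

\textbf{Remark 3:} In the Gaussian linear model, an error $b$ in the center multiplies the lower bound by $e^{-b^TAb/2}$. This is because symmetry gives $\gamma_A(b+C)=e^{-b^TAb/2}\int_C\cosh(b^TAz)\,d\gamma_A(z)$.

\section{Extremal Examples}
Example 1 proves Theorem 2. The other three show that one cannot let the set depend freely on a random partition, reduce the dilation, or omit the correction of the center.

\textbf{Example 1:} (One Uninformative Batch) Take a Gaussian linear model with $d=q=\min(m,rM)$ and $A_0=\delta I$. Let $J_j=0$ for $j\in S_K$. For $i<K$ let $\sum_{j\in S_i}J_j=I/(K-1)$, which is possible with diagonal $J_j$ of rank at most $r$ because $q\le rM$. Let $C=\{z:(1+\delta)|z|^2\le x\}$, where $F_q(x)=p$. Then $\Pi(\mu+C)=p$. Put $\eta=1/K$. As $\delta\to0$, we have $u_K\to0$ and $u_i\to F_q(x/(1-\eta))$ for $i<K$, so
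\begin{equation*}
\frac1K\sum_iu_i^s\longrightarrow(1-\eta)F_q\Big(\frac{x}{1-\eta}\Big)^s=p^s\Big\{1+\eta\Big(\frac{s}{s_q(p)}-1\Big)+O(\eta^2)\Big\}.
\end{equation*}
This proves (i). If $u<p_q$, then $s_q(u)<1$. Apply (i) with $p=u$ and $s=1$, and shrink the ball until its mixture probability equals $u$. This proves (ii). When $M=1$ all partitions coincide up to labels, so both statements hold in case (R).

For (iii), take $d=q=\min(m,r)$, $J_1=I$ and $J_j=0$ for $j>1$, with the same prior and ball. For every partition, $\hPi(\mu+C)\to F_q(Kx)/K$ as $\delta\to0$. The ratio of this limit to $F_q(x)$ tends to $K^{q/2-1}>1$ as $x\to0$. This completes the proof of Theorem 2.

The failure can be total. In the first construction, fix $K$, take $x=q(1-1/(2K))$, and let $\delta\to0$ and then $q\to\infty$. By the law of large numbers the mixture probability tends to $1-1/K$ and the posterior probability tends to $0$.

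\textbf{Example 2:} (Sets Chosen after the Partition) Fix $K\ge2$ and $h=K^{-2}$. Let $d=N$, let the prior be $\mathcal N(0,I)$, and let $y_j\sim\mathcal N(\sqrt h\,\theta_j,1)$, so that $r=1$. For any partition put $Q(z)=M^{-1}\sum_{j\notin S_K}z_j^2$. As $M\to\infty$, $Q(\theta-\mu)$ converges in probability to
\begin{equation*}
c_0=\frac{K-1}{1+h}\quad\text{under }\Pi,\qquad c_1=K-2+\frac1{1+Kh}\quad\text{under each component }i<K\text{ of }\hPi.
\end{equation*}
The inequality $c_1<c_0$ is equivalent to $hK(K-2)<1$, which holds. Hence the symmetric convex set $\{Q\le(c_0+c_1)/2\}$ has mixture probability at least $1-1/K-o(1)$ and posterior probability $o(1)$. So in case (R) the shape of the set cannot be left free to depend on the partition. Also, the total variation distance between $\hPi$ and $\Pi$ is at least $1-1/K-o(1)$ for every partition. Corollaries 1 and 2 apply to this model all the same, with $\kappa=1$ and $\epsilon=0$.

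\textbf{Example 3:} (Varying Curvature) Let $\psi$ be even and $C^2$, with $1/\kappa\le\psi''\le1$, $\psi''=1$ on $[-1,1]$, and $\psi''=1/\kappa$ outside $(-2,2)$. Take $d=M=1$, the prior $\mathcal N(0,1)$ and $\ell_j(\theta)=-\psi(\theta-y_j)$. Let half of the $y_j$ equal $3$ and the other half equal $-3$. On $[y_i-1,y_i+1]$ the subposterior of $y_i$ is proportional to a normal density of precision $A=1+N$, whose mode tends to $y_i$. On $[-1,1]$ the posterior is proportional to a centered normal density of precision $H=1+N/\kappa\ge A/\kappa$. By strong log-concavity the tails outside these intervals are exponentially small in $N$. The assumptions thus hold with $\mu=0$ and $\epsilon\to0$. For $C=[-t/\sqrt N,t/\sqrt N]$ and $\lambda>0$,
\begin{equation*}
\hPi(C)\to F_1(t^2),\qquad\Pi(\lambda C)\to F_1(\lambda^2t^2/\kappa).
\end{equation*}
No factor smaller than $\sqrt\kappa$ can therefore be used in Corollary 1.

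\textbf{Example 4:} (Uncorrected Center) Take $d=M=1$ and the prior $\mathcal N(0,1)$. Let $y_j\sim\mathcal N(a\theta,1)$ for $j<K$, and let $y_K$ carry no information. Generate the data from $\theta_0\ne0$ and let $a\to\infty$. The posterior concentrates at $\theta_0$, while $K^{-1}\sum_i\theta_i^*\to(1-1/K)\theta_0$. The variances of $K-1$ components tend to $0$. If the mixture is centered at $K^{-1}\sum_i\theta_i^*$, its central interval of any level below $1-1/K$ shrinks to the wrong point, and the posterior probability of that interval tends to $0$.

\section{Conclusion}
In Gaussian regression, the correctly centered average of subposteriors gives conservative symmetric convex credible sets even where it is a poor approximation in total variation. For arbitrary partitions the critical level is exactly $p_q$. For random partitions the guarantee holds on average, and the dimension is replaced by the rank of a single observation. These statements concern posterior probability. They do not give frequentist coverage at a fixed parameter, nor do they bound how much too wide the sets may be. Two questions remain open: the smallest possible posterior probability at a level below $p_q$, and the exact critical level for random partitions when $\min(m,r)\ge3$ and a batch size $M>1$ is prescribed.

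\section{Appendix}
We use three published results. In the first two, $C\subset\R^d$ is a symmetric convex set with nonempty interior.
\begin{itemize}
\item[(B)] For every symmetric matrix $D$, the function $t\mapsto\log\gamma(e^{tD}C)$ is concave on $\R$ \cite{CFM}. (The statement for diagonal $D$ is equivalent, by rotation invariance.)
\item[(H)] For every $B\succ0$ and every $\gamma_B$-integrable convex function $g$, we have $\int_Cg\,d\gamma_B\le\gamma_B(C)\int g\,d\gamma_B$. This is the inequality of \cite{Harge} for the even log-concave function $1_C$.
\item[(K)] For $N\ge2M$, consider the graph on the $M$-subsets of $\{1,\dots,N\}$ in which disjoint sets are adjacent. The functions on its vertices split into orthogonal spaces indexed by $k=0,\dots,M$, on which the adjacency matrix acts as $(-1)^k\binom{N-M-k}{M-k}$. The space with $k=0$ consists of the constants \cite{Lovasz}.
\end{itemize}

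\textbf{Lemma 1:} Let $\nu$ be a probability measure on $\R^d$ with density $e^{-V}$, where $V$ is $C^2$, $\nabla^2V\preceq B$ and $B\succ0$. Then $\nu(c+C)\le\gamma_B(C)$ for every $c$ and every symmetric convex set $C$.

\textbf{Proof:} If $C$ has empty interior, both sides vanish. Otherwise, let $g(z)$ be $e^{-V(c+z)}$ divided by the density of $\gamma_B$ at $z$. Then $\log g$ is convex, so $g$ is convex, and $\int g\,d\gamma_B=1$. Apply (H). $\square$

In the next two lemmas, $C$ is a symmetric convex set with $p=\gamma(C)\in(0,1)$, and
\begin{equation*}
R=I-\frac1p\int_Czz^T\,d\gamma(z).
\end{equation*}
Its eigenvalues are $\rho_1\ge\dots\ge\rho_d$, and we set $\rho_k=0$ for $k>d$.

\textbf{Lemma 2:} We have $R\succeq0$. If $C$ has order at most $m$, then $\rho_k=0$ for $k>m$. For every integer $q\ge1$,
\begin{equation*}
\rho_1+\dots+\rho_q\le2/s_q(p).
\end{equation*}

\textbf{Proof:} The first claim is (H) with $g(z)=(v^Tz)^2$. If $C$ has order at most $m$, it is invariant under translation by a subspace $U$ of codimension at most $m$. Under $\gamma$ conditioned on $C$, the component of $z$ in $U$ is standard normal and independent of the component in $U^\perp$. Thus $R$ vanishes on $U$.

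For the last claim we may suppose that $d\ge q$. Indeed, replacing $C$ by $C\times\R^k$ preserves $p$ and only adds zero eigenvalues to $R$. Let $P$ be the orthogonal projection onto the first $q$ eigenvectors. Let $x=F_q^{-1}(p)$ and $T=\{z:|Pz|^2\le x\}$. Then $\gamma(T)=\gamma(C)$, and $(1_T-1_C)(x-|Pz|^2)\ge0$ everywhere. Hence
\begin{equation*}
p\tr(PR)=\int_C(q-|Pz|^2)\,d\gamma\le\int_T(q-|Pz|^2)\,d\gamma=\int_0^x(q-t)F_q'(t)\,dt=2xF_q'(x).
\end{equation*}
The last step uses $(2tF_q'(t))'=(q-t)F_q'(t)$. Divide by $p$. $\square$

\textbf{Lemma 3:} Choose orthonormal coordinates in which $R=\mathrm{diag}(\rho_1,\dots,\rho_d)$. For $W\succ0$, let $W_{[n]}$ be its leading $n\times n$ block. Then
\begin{equation*}
\gamma_W(C)\le p\prod_{n=1}^d\big(\det W_{[n]}\big)^{(\rho_n-\rho_{n+1})/2}.
\end{equation*}

\textbf{Proof:} Put $D=\frac12\log W$, so that $\gamma_W(C)=\gamma(e^DC)$. Since
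\begin{equation*}
\gamma(e^{tD}C)=(2\pi)^{-d/2}e^{t\tr D}\int_Ce^{-|e^{tD}z|^2/2}\,dz,
\end{equation*}
the derivative of $\log\gamma(e^{tD}C)$ at $t=0$ is $\tr(RD)$. By (B) the function lies below this tangent. Summing by parts,
\begin{equation*}
\log\frac{\gamma_W(C)}p\le\frac12\tr(R\log W)=\sum_{n=1}^d\frac{\rho_n-\rho_{n+1}}2\sum_{k=1}^n(\log W)_{kk}.
\end{equation*}
The coefficients $\rho_n-\rho_{n+1}$ are nonnegative, the last one by Lemma 2. Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $W_{[n]}$, padded with zeros. Jensen's inequality for the spectral measure of $W$ at each $v_k$ gives
\begin{equation*}
\sum_{k=1}^n(\log W)_{kk}=\sum_{k=1}^nv_k^T(\log W)v_k\le\sum_{k=1}^n\log(v_k^TWv_k)=\log\det W_{[n]}.\qquad\square
\end{equation*}

\textbf{Lemma 4:} Let $V_0\succ0$, and let $V_1,\dots,V_N\succeq0$ have rank at most $a$, where $a\ge1$. Let $S$ be a uniformly random subset of $\{1,\dots,N\}$ of size $M=N/K$, and let $W=V_0+K\sum_{j\in S}V_j$. Then
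\begin{equation*}
\E\,(\det W)^{1/a}\le(\det\E W)^{1/a}.
\end{equation*}

\textbf{Proof:} For $w\in[0,1]^N$ put $W(w)=V_0+K\sum_jw_jV_j$ and $f(w)=(\det W(w))^{1/a}$. We first show that $f$ is concave in each direction $e_j-e_k$. Let $b_1,b_2,\dots$ be the eigenvalues of $K\,W(w)^{-1/2}(V_j-V_k)W(w)^{-1/2}$. This matrix is a difference of two positive semidefinite matrices of rank at most $a$. Hence at most $a$ of the $b_l$ are positive and at most $a$ are negative, and
\begin{equation*}
\Big|\sum_lb_l\Big|\le\max\Big\{\sum_{b_l>0}b_l,\ \sum_{b_l<0}|b_l|\Big\}\le\Big(a\sum_lb_l^2\Big)^{1/2}.
\end{equation*}
Now $f(w+t(e_j-e_k))=f(w)\prod_l(1+tb_l)^{1/a}$. Its second derivative at $t=0$ is $f(w)\{a^{-2}(\sum_lb_l)^2-a^{-1}\sum_lb_l^2\}\le0$, as required.

Next we generate $S$ by pivotal sampling, starting from $w=(1/K,\dots,1/K)$. The coordinates sum to the integer $M$, so if one of them is fractional, at least two are. Choose a pair $j,k$ of fractional coordinates uniformly. The line through $w$ in the direction $e_j-e_k$ meets the cube in a segment. Move to one of its two endpoints, with the probabilities that make the mean displacement zero, and repeat. Each move preserves the sum, makes at least one more coordinate integral, and does not increase $\E f$. After at most $N$ moves we reach the indicator of an $M$-subset. Its law is invariant under permutations, hence uniform. The initial value of $f$ is $(\det\E W)^{1/a}$. $\square$

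\textbf{Lemma 5:} Let $K\ge2$, let the partition be uniformly random, and let $g$ be a function from $M$-subsets to $[0,1]$ with mean $w$. Then
\begin{equation*}
\mathrm{Var}\Big(\frac1K\sum_{i=1}^Kg(S_i)\Big)\le\frac{w(1-w)}{K-1}.
\end{equation*}

\textbf{Proof:} The pair $(S_1,S_2)$ is a uniformly random directed edge of the graph in (K). Divided by the degree, the $k$-th eigenvalue is $(-1)^k\prod_{l=0}^{k-1}\frac{M-l}{N-M-l}$, and each factor is at most $1/(K-1)$. For $k\ge1$ it is therefore at most $(K-1)^{-2}$. With $\tau^2=\mathrm{Var}\,g(S_1)\le w(1-w)$, this gives $\mathrm{Cov}(g(S_1),g(S_2))\le\tau^2/(K-1)^2$. The variance of the average is at most $\tau^2/K+\tau^2/(K(K-1))=\tau^2/(K-1)$. $\square$

\textbf{Proof of Theorem 1:} Consider first case (R). Each $S_i$ is distributed as the set $S$ of Lemma 4. Put $A_S=A_0+K\sum_{j\in S}J_j$. By Assumption 1 and Lemma 1, $u_i\le\gamma_{A_{S_i}}(C)$. It therefore suffices to prove
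\begin{equation}\label{gauss}
\E\,\gamma_{A_S}(C)^s\le p^s,\qquad s=s_q(p).
\end{equation}
A linear change of variables preserves ranks, orders and these probabilities. We may thus suppose that $A=I$ and that the coordinates are those of Lemma 3. Then $W=A_S$ has mean $I$. Define
\begin{equation*}
\Delta_n=\big(\det W_{[n]}\big)^{1/\min(n,r)},\qquad\omega_n=\frac s2\min(n,r)(\rho_n-\rho_{n+1})\ge0.
\end{equation*}
The leading $n\times n$ block of each $J_j$ has rank at most $\min(n,r)$, so Lemma 4 gives $\E\Delta_n\le1$. Since $q=\min(m,r)$, Lemma 2 gives
\begin{equation*}
\sum_{n=1}^d\omega_n=\frac s2(\rho_1+\dots+\rho_r)=\frac s2(\rho_1+\dots+\rho_q)\le1.
\end{equation*}
By Lemma 3 and the weighted inequality of arithmetic and geometric means,
\begin{equation*}
\Big(\frac{\gamma_W(C)}p\Big)^s\le\prod_{n=1}^d\Delta_n^{\omega_n}\le1-\sum_{n=1}^d\omega_n+\sum_{n=1}^d\omega_n\Delta_n.
\end{equation*}
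The right side has expectation at most $1$. This proves \eqref{gauss}, and hence \eqref{power} in case (R).

In case (F), apply \eqref{gauss} to the $K$ matrices $\sum_{j\in S_i}J_j$, which have rank at most $rM$, with subsets of size one. The matrix $A$ is unchanged and the expectation is the average over $i$. Together with Lemma 1, this gives \eqref{power} with $q=\min(m,rM)$.

It remains to prove \eqref{max}. It is trivial if $p=1$. If $p=0$, then $C$ is Lebesgue null and the left side vanishes. Let $0<p<1$. If $p\ge p_q$, then $s\ge1$, and \eqref{max} follows from \eqref{power} by Jensen's inequality. If $p<p_q$, choose $t>1$ with $\gamma_A(tC)=p_q$. This is possible because $\gamma_A(tC)$ is continuous in $t$ and tends to $1$. Then apply the previous case to $tC\supset C$. $\square$

\textbf{Proof of Corollary 1:} Since $u>p_q$, inequality \eqref{max} gives $\gamma_A(C)\ge u$. Lemma 1, with $\nu=\gamma_A$ and $B=\kappa H$, gives $\gamma_A(C)\le\gamma_{\kappa H}(C)=\gamma_H(\sqrt\kappa\,C)$. By Assumption 2 this is at most $\Pi(\mu+\sqrt\kappa\,C)+\epsilon$. $\square$

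\textbf{Proof of Corollary 2:} Call a partition bad if the event in the statement occurs, and suppose that some partition is bad. Let $t$ be the largest value of $\hat t$ among the finitely many bad partitions. The set $C=\{z:\|z\|\le t\}$ is not random, and $\Pi(\mu+\sqrt\kappa\,C)<v-\epsilon$. Since $v>p_q$, Corollary 1 forces $w=\E\,\hPi(\mu+C)<v$. Every bad partition has $\hPi(\mu+C)\ge u$. Each $u_i$ is the same function of $S_i$, so Lemma 5 and Chebyshev's inequality bound the probability of a bad partition by
\begin{equation*}
\frac1{K-1}\cdot\frac w{u-w}\cdot\frac{1-w}{u-w}.
\end{equation*}
This increases with $w$ on $[0,u)$, so we may replace $w$ by $v$. $\square$

\textbf{Proof of Corollary 3:} It suffices to show that
\begin{equation}\label{banach}
\E\,\hPi(\mu+C)\le\max\{\Pi(\mu+C),\,p_q\}.
\end{equation}
This gives Corollary 1, and the proof of Corollary 2 then applies unchanged. Suppose first that membership in $C$ is determined by finitely many continuous functionals $\lambda_1,\dots,\lambda_n$. Under the prior, the vector $\xi=(Z_1\theta,\dots,Z_N\theta,\lambda_1\theta,\dots,\lambda_n\theta)$ has the law of an affine image of a finite-dimensional standard normal vector $\zeta$. The likelihood depends only on $\xi$. The posterior and the subposteriors of $\xi$, and their means, are therefore the images of those of $\zeta$. Theorem 1, applied to the Gaussian linear model with parameter $\zeta$, gives \eqref{banach}.

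In general, the Hahn-Banach theorem and separability give continuous functionals $\lambda_k$ with $C=\bigcap_{k\ge1}\{z:|\lambda_kz|\le1\}$. Apply the previous case, with $m=\infty$, to the intersection of the first $n$ strips, and let $n\to\infty$. $\square$

\end{document}
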